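# Does the Coloring Routine Need Recurrence? Excitatory Feed-Forward Networks of Linear Size for Flood Filling

Claude

*Autonomous unpublished manuscript*

## Abstract

The coloring routine solves the insideness problem by spreading a label from the image border through the white pixels. Villalobos et al. (2021) implement it as a recurrent network with one unit per pixel, in which white pixels and colored neighbors act only by excitation. On an $N\times N$ image, unrolling this network gives $O(N^4)$ units, and classical elimination gives an excitatory feed-forward network with $O(N^3)$ units. We prove that $O(N^2)$ units suffice, which is optimal. Thus, connectivity in the two-dimensional grid has monotone circuits of linear size. The network has depth $\sqrt N(\log N)^{O(1)}$ and is exact on every binary image. It uses long-range connections and is not convolutional. The main idea is that two subproblems can share the same units whenever solving both would involve crossing paths.

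## 1 Introduction

Deciding which pixels lie inside a closed curve is a basic visual task, with two classical solutions (Ullman, 1984). One counts the crossings of a ray. The other colors the image, starting from the border and stopping at the curve. Villalobos et al. (2021) turned the first into a feed-forward network and the second into a recurrent network.

Their coloring network has two attractive properties. It fills regions correctly in any binary image, whether or not the image shows a single thin curve. It is also *excitatory*: taking the white pixels as input, it needs no negative weights. Its drawback, which the authors point out, is the number of steps. The color advances one pixel at a time, so the unrolled network may need on the order of $N^2$ layers of $N^2$ units.

In this paper we ask what recurrence actually saves. How many units does an excitatory network need to produce the same coloring if each unit is evaluated only once?

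To our knowledge, the best previous bound is $O(N^3)$. It comes from nested dissection (George, 1973; Lipton et al., 1979), which applies to path problems over semirings (Pan & Reif, 1989). For each square of side $m$, one records which pairs of boundary points are connected, and one merges squares by transitive closure. There are reasons to expect the cubic bound to persist. General Boolean matrix products need cubically many monotone gates (Paterson, 1975; Mehlhorn & Galil, 1976). Reducing the grid by local series, parallel and $\Delta$–Y moves takes $O(N^3)$ moves (Truemper, 1989), and this is optimal for moves that respect the faces of the embedding (Chang & Erickson, 2017).

We reduce the bound to $O(N^2)$ by answering three questions:

1. *Can excitatory units summarize a region compactly?* Yes. The connections among the boundary points of a square of side $m$ can be stored in $O(m^{1.41})$ monotone bits.
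2. *Can two summaries be joined without unpacking them?* Yes. Gluing along a side of length $m$ takes $O(m^{7/4})$ units, which is less than the size of the connection matrix.
3. *Can the recurrence be removed at constant cost?* Yes, if arbitrary wiring is allowed. A constant number of excitatory units per pixel computes the final coloring in one pass.

We borrow the hierarchy of squares from nested dissection. We also borrow the decomposition of a boundary matrix into pieces with a crossing (Monge) property, used by Fakcharoenphol and Rao (2006) for distances and by Italiano et al. (2017) for reachability. Those algorithms inspect their data to decide which entries to process. An excitatory network cannot do this directly, because activity can never switch anything off. Our contribution is a monotone substitute for that decision, and a representation that supports it.

## 2 The Circuit Approach to Coloring

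Let $X\in\{0,1\}^{N\times N}$ be an image, with $0$ for white and $1$ for black. Let $Y\in\{0,1\}^{N\times N}$ indicate a set of *seeds*. We define $\mathrm{Fill}(X,Y)$ to be $1$ at the white pixels that are joined to a white seed by a path of white pixels, and $0$ elsewhere. Paths may use either 4-adjacency or 8-adjacency. When the border is white and serves as the set of seeds, this is the limit of the coloring routine.

An *excitatory network* is an acyclic circuit of two-input AND and OR units, with constants allowed and unrestricted fan-out. Each unit is a threshold neuron with both weights equal to $1$. The *depth* is the number of units on a longest directed path.

**Theorem 1.** *For either adjacency and every $N\ge2$, there is an excitatory network with $O(N^2)$ units and depth $O(\sqrt N\log^{c}N)$ that computes $\mathrm{Fill}(X,Y)$ from $\neg X$ and $Y$, for all $X$ and $Y$. Here $c$ is an absolute constant.*

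The number of units is optimal. Even with the seeds fixed to the border, the $(N-2)^2$ interior outputs are distinct functions, and none is an input or a constant.

**Notation.** Throughout, $m$ is a power of $4$. An *arc* of size $m$ is an ordered set of $m$ points. It has four consecutive *quarters*, numbered $0$ to $3$. Arcs of equal size are identified by their order when convenient, and subsets are stored as indicator vectors.

For a relation $R\subseteq U\times W$ between arcs of size $m$, the *block* $R_{ac}$ is its part between quarter $a$ of $U$ and quarter $c$ of $W$. We write $\mathrm{row}(R)$ and $\mathrm{col}(R)$ for the two projections, $R^\top$ for the transpose, and $AB$ for the Boolean product. For $Q\subseteq W$, the set $RQ$ consists of the points related to some point of $Q$. A *box* is a relation $P\times Q$. We write $P<Q$ if every point of $P$ precedes every point of $Q$.

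**Cheap operations.** An operation at size $m$ is *cheap* if an excitatory network with $O(m^{7/4})$ units and depth polylogarithmic in $m$ performs it on all valid inputs. Since $10<4^{7/4}$, we have the following rule.

> **Recursion rule.** An operation is cheap if it reduces to at most ten instances of itself at size $m/4$, none feeding another, together with a bounded number of operations already known to be cheap.

Wherever we use this rule, the case $m=1$ is an AND or an OR of input bits.

## 3 Can Excitatory Units Summarize a Region Compactly?

**Planar partitions.** A *planar partition* of an ordered set is a family of disjoint nonempty classes with no *crossing*. A crossing is a quadruple $p<q<p'<q'$ with $p,p'$ in one class and $q,q'$ in another. Points in some class are *present*, and the others are *absent*. We identify the partition with the relation of lying in a common class. Planarity is preserved by restriction, reversal and cyclic rotation.

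**Ladders.** A *ladder* is a union of nonempty boxes $P_i\times Q_i$, its *rungs*, with $P_1<P_2<\cdots$ and $Q_1<Q_2<\cdots$. The empty relation is a ladder. Transposes, blocks and restrictions of ladders are ladders. A *reversed ladder* is a relation that becomes a ladder when the order of its columns is reversed.

**Lemma 2.** *Let $M$ be a planar partition. Suppose that $p<q$ whenever $p\in P$ and $q\in Q$ lie in different classes. Then $M\cap(P\times Q)$ is a reversed ladder, whose rungs are the nonempty boxes $(K\cap P)\times(K\cap Q)$ for classes $K$.*

*Proof.* Take $(p,q)$ and $(p',q')$ from the boxes of two different classes. If $p<p'$ and $q<q'$, then $p<p'<q<q'$ is a crossing. By symmetry, $p<p'$ holds exactly when $q>q'$. The rows and columns can be varied independently within each box, so the two row sets and the two column sets are ordered oppositely. ∎

In particular, the connections between two disjoint intervals form a reversed ladder. All our savings come from the next observation.

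**Lemma 3.** *Let $R$ be a ladder, and let $R_{ac}$ and $R_{a'c'}$ be nonempty, with $a<a'$ and $c>c'$. Then both blocks lie in one rung. In particular, both are boxes.*

*Proof.* Entries of different rungs are ordered in the same way in both coordinates. Hence every entry of the first block shares a rung with every entry of the second. ∎

**The code of a relation.** Call the antidiagonal $s\in\{0,\dots,6\}$ *crowded* if at least two blocks $R_{ac}$ with $a+c=s$ are nonempty. For a ladder, a crowded antidiagonal contains only boxes, which are determined by their projections. Any other antidiagonal has at most one block to store. So seven blocks can stand in for sixteen.

For an arbitrary relation $R$, define a relation of size $m/4$ by

$$
R^{(s)}=\begin{cases}\text{the full relation}&\text{if } s \text{ is crowded},\\ \bigcup_{a+c=s}R_{ac}&\text{otherwise.}\end{cases}
$$

For $m=1$, the *code* $\langle R\rangle$ is the single entry of $R$. For $m>1$, it consists of the sets $\mathrm{row}(R_{ac})$ and $\mathrm{col}(R_{ac})$ for all sixteen blocks, followed by $\langle R^{(0)}\rangle,\dots,\langle R^{(6)}\rangle$. Its length satisfies $L(m)=7L(m/4)+8m$, so

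$$L(m)=O(m^{\log_47})=O(m^{1.41}).$$

The following properties hold by induction on $m$:

- The empty relation has the all-zero code, and the full relation has the all-one code.
- If $R\subseteq R'$, then $R^{(s)}\subseteq R'^{(s)}$ for all $s$, and hence $\langle R\rangle\le\langle R'\rangle$ bitwise.
- Transposing $R$, or reversing both orders, permutes the bits in a fixed way and costs no units.

The projections of $R$, and the bits that indicate nonempty blocks and crowded antidiagonals, are cheap to read from the code.

We write $\langle R\rangle^-$ for the code taken with the columns in reverse order. Every statement about codes and ladders applies with any choice of orientation for each arc.

**The code of a partition.** For a relation $M$ from an arc to itself, we define the *nested code* $[M]$. For $m=1$ it is the single entry. For $m>1$ it consists of $\langle M_{ac}\rangle^-$ for all $a\ne c$, and $[M_{aa}]$ for all $a$. It also has length $O(m^{\log_47})$, is monotone in $M$, and is zero for the empty relation. Reversing the arc permutes its bits.

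**Sharing units.** The idea that saves storage also saves computation.

**Lemma 4.** *Consider a bounded number of jobs $\tau$, each asking for the output $y_\tau=F(x_\tau)$ of the same excitatory network $F$. Suppose that each job comes with a flag bit $e_\tau$ and a bit string $z_\tau$, its bound, such that:*

1. *$y_\tau\le z_\tau$, and $z_\tau=0$ if $e_\tau=0$;*
2. *if $e_\tau$ and some other flag both equal $1$, then $y_\tau=z_\tau$.*

*Then all the jobs can be done with one copy of $F$, linearly many additional units in the lengths of the strings, and constant additional depth.*

*Proof.* Let $h$ indicate that at least two flags equal $1$. Then

$$
y_\tau=z_\tau\wedge\Big(h\vee F\big(\textstyle\bigvee_\sigma (e_\sigma\wedge x_\sigma)\big)\Big).
$$

If $e_\tau=0$, both sides are zero. If $e_\tau$ is the only flag equal to $1$, the right side is $z_\tau\wedge F(x_\tau)=y_\tau$. Otherwise it is $z_\tau=y_\tau$. ∎

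When jobs collide, $F$ receives a meaningless superposition of their inputs. No inhibition is needed to prevent this, because the bounds then already equal the answers.

**Lemma 5.** *The following operations are cheap.*

| | Input | Output | Valid for |
|---|---|---|---|
| (a) | $P,Q$ | $\langle P\times Q\rangle$ | all sets |
| (b) | all $\langle R_{ac}\rangle$ | $\langle R\rangle$ | all relations |
| (c) | $\langle R\rangle,\langle R'\rangle$ | $\langle R\cup R'\rangle$ | all relations |
| (d) | $\langle R\rangle$ | all $\langle R_{ac}\rangle$ | ladders |
| (e) | $\langle R\rangle,P,Q$ | $\langle R\cap(P\times Q)\rangle$ and $RQ$ | ladders |
| (f) | $[R],[R']$ | $[R\cup R']$ | all relations |
| (g) | $[R]$ | $\langle R\rangle^-$ | all relations |
| (h) | $\langle R\rangle^-$ | $[R]$ | reversed ladders |
| (i) | $[M],P,Q$ | $[M\cap(P\times Q)]$ and $MQ$ | planar partitions |

The proof is in Appendix A. Parts (e) and (i) show in particular that the codes determine ladders and planar partitions.

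## 4 Can Two Summaries Be Joined without Unpacking Them?

We first treat paths that cross an interface once or twice, and then paths that cross it any number of times.

**Products.** Let $A\subseteq U\times V$ and $B\subseteq V\times W$ be ladders. We say that $A$ *fits* $B$ if the column set of each rung of $A$ meets the row set of at most one rung of $B$. This property is inherited by restrictions and blocks.

**Lemma 6.** *If $A$ fits $B$, then $AB$ is a ladder, and each of its rungs has the column set of a rung of $B$. Computing $\langle AB\rangle$ from $\langle A\rangle$ and $\langle B\rangle$ is cheap.*

**Lemma 7.** *Let $A\subseteq U\times W$ be a ladder and $M$ a planar partition of $W$. Suppose that the column set of each rung of $A$ lies in one class of $M$. Then computing $[AMA^\top]$ from $\langle A\rangle$ and $[M]$ is cheap.*

Both lemmas are proved in Appendix B. The usual recursion for $AB$ forms 64 products $A_{ab}B_{bc}$. We show that those with the same value of $a+b+c$ can share a network, which leaves ten.

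**Diagrams.** A *diagram* of size $m$ consists of a bounded number of arcs of size $m$, a planar partition $\pi$ of their concatenation, and a union of classes $v$ whose points are *marked*. The marks record connection to a seed. We store $v$, the nested code of $\pi$ on each arc, and the code $\langle\cdot\rangle^-$ of $\pi$ between each ordered pair of distinct arcs.

Rotating the arcs cyclically, inserting arcs of absent points, and placing two diagrams side by side cost no units. *Regrouping* means cutting all arcs into quarters, or the inverse. It is cheap by Lemma 2 and Lemma 5(b,d).

**Zips.** Let $I$ and $J$ be consecutive arcs, and let $U$ be the set of all other points. To *zip* $I$ and $J$, we link the $t$-th last point of $I$ to the $t$-th point of $J$, for every $t$ for which both are present. Let $\approx$ be the equivalence relation on present points generated by $\pi$ and the links. A zip has two stages.

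- The *forward stage* returns the diagram on $U$ whose partition $\pi'$ is the restriction of $\approx$. Its marks $v'$ are the points of $U$ equivalent to a point of $v$.
- The *backward stage* receives a union $u'\supseteq v'$ of classes of $\pi'$. It returns all points of $U\cup I\cup J$ equivalent to a point of $v\cup u'$. It may read the units of the forward stage.

The partition $\pi'$ is planar. Indeed, a zip repeatedly removes two neighboring points, first merging their classes if both are present. Two such classes lie on the same side of any chord of a third class, so merging them creates no crossing.

**Proposition 8.** *Let $\beta\le m$ be a power of $4$. For diagrams of size $m$ with at most 20 arcs, both stages of a zip can be computed with*

$$O\big(m^{7/4}+m\beta^2\log(2\beta)\big)$$

*excitatory units, each stage in depth $m/\beta$ times a polylogarithm of $m$.*

With $\beta=1$, this gives $O(m^{7/4})$ units. The proof is in Appendix C, and we summarize it here. We replace the rest of the diagram by a mirror copy of the two arcs, zip these arcs one quarter at a time, and carry the result back with Lemma 7. The mirror copy keeps the number of arcs bounded during the recursion.

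Appendix C also checks that zips compose as expected.

**Lemma 9.** *Combine diagrams on disjoint point sets into one by rotations, juxtapositions, regroupings and zips. Let $\approx$ be generated by the initial classes and all the links. Then the final partition is the restriction of $\approx$, and its marks are its points equivalent to an initial mark.*

*Let $u'$ be a union of final classes containing the final marks. Let $\Gamma$ be the set of points equivalent to an initial mark or to a point of $u'$. Running the backward stages in reverse order from $u'$ gives, for every diagram in the construction, its points in $\Gamma$.*

## 5 Can the Recurrence Be Removed at Constant Cost?

We now prove Theorem 1. We start with 4-adjacency, and pad the image with black pixels so that $N$ is a power of $4$.

**The network.** Each pixel gives a diagram of size $1$, whose four points are its sides in clockwise order. They form one class if the pixel is white, and are absent otherwise. They are marked if the pixel is a white seed.

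We build the diagram of a square of side $4m$ from those of its sixteen subsquares, added in reading order. The part already built is a disk whose boundary has at most 16 arcs of size $m$. The next subsquare shares with it one side or two consecutive sides.

Rotate the two diagrams and place them side by side, so that the two copies of a shared side are consecutive. These copies are traversed in opposite directions, so zipping them links exactly the neighboring white pixels along that side. If there is a second shared side, its two copies are now cyclically consecutive, and we zip them too. No diagram has more than 20 arcs. After 24 zips, we regroup the remaining 16 arcs into four.

On reaching the whole image, we run all backward stages, with $u'$ equal to the final marks. By Lemma 9, a side of a pixel is returned exactly when that pixel is joined to a white seed by a white path. This is $\mathrm{Fill}(X,Y)$.

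**Size and depth.** For $m=4^k$, let $\beta$ be the largest power of $4$ not exceeding $\max\{1,\,2^k/(k+1)^2\}$. By Proposition 8, one zip uses $O(m^{7/4}+m^2/(k+1)^3)$ units. There are $O(N^2/m^2)$ zips and regroupings at this scale. The total number of units is therefore

$$
O\Big(N^2\sum_{k\ge0}\big(4^{-k/4}+(k+1)^{-3}\big)\Big)=O(N^2).
$$

Different squares of the same scale are processed in parallel, and $m/\beta=O(2^k(k+1)^2)$. Summing over $k<\log_4N$ gives depth $O(\sqrt N\log^cN)$.

**Eight-adjacency.** Form a $(2N+1)\times(2N+1)$ image with one cell for each pixel, pixel side and pixel corner. Make a cell white if it is a white pixel or belongs to the boundary of one. This takes $O(N^2)$ OR units. Two pixels are 8-adjacent exactly when their closed squares meet, so 8-connectivity of white pixels becomes 4-connectivity of their cells. We place the seeds and read the outputs at the pixel cells. This completes the proof of Theorem 1. ∎

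**Gray-level images.** For real images $f$ and $g$, *grayscale reconstruction* (Vincent, 1993) assigns to a pixel $p$ the value

$$
\max_{q_0,\dots,q_\ell=p}\ \min\{g(q_0),f(q_0),\dots,f(q_\ell)\},
$$

where the maximum runs over all pixel paths ending at $p$.

**Corollary 10.** *Grayscale reconstruction of $N\times N$ images is computed exactly by a fixed circuit of $O(N^2)$ two-input minima and maxima.*

*Proof.* Eliminate the constants from the network of Theorem 1, and replace AND by minimum and OR by maximum. Thresholding at any level $t$ commutes with both operations. So the output at $p$ is at least $t$ exactly when a path in $\{f\ge t\}$ joins $p$ to a point of $\{g\ge t\}$. ∎

## 6 Conclusions

Recurrence saves at most a constant factor in the number of units needed for coloring, and removing it does not require inhibition. The reason is topological. Competing subproblems can be arranged to involve crossing paths, and crossing paths are connected, so the subproblems can share units.

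This is a result about representation. The network has large constants, it lacks the locality and weight sharing of the recurrent solution, and we make no claim that it can be learned. We do not know whether linear size is compatible with polylogarithmic depth. The proof also uses undirected connectivity in an essential way, and leaves directed grids open.

## Appendix A. Basic Operations on Codes

We prove Lemma 5. In parts (a)–(c), $h_s$ indicates that antidiagonal $s$ of the output relation is crowded. It is computed from the projections of the output blocks. Recall that the full relation has the all-one code.

**(a)** Let $P_a$ and $Q_c$ be the parts of $P$ and $Q$ in the respective quarters. The projections of block $(a,c)$ are $P_a$ and $Q_c$ if both are nonempty, and are empty otherwise. Let $P^s$ and $Q^s$ be the unions of these projections over $a+c=s$. The $s$-th inner code is $h_s\vee\langle P^s\times Q^s\rangle$. This takes seven recursive calls.

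**(b)** Read the projections from the given codes. The $s$-th inner code is $h_s\vee\bigvee_{a+c=s}\langle R_{ac}\rangle$.

**(c)** The projections of the union are the unions of the projections. An antidiagonal that is not crowded for $R\cup R'$ is not crowded for $R$ or for $R'$. Hence the $s$-th inner code is $h_s\vee\langle R^{(s)}\cup R'^{(s)}\rangle$. This takes seven calls.

**(d)** We use (a) and the identity

$$
\langle R_{ac}\rangle=\langle R^{(a+c)}\rangle\wedge\langle\mathrm{row}(R_{ac})\times\mathrm{col}(R_{ac})\rangle .
$$

If the block is empty, both sides are zero. If it is the only nonempty block on its antidiagonal, the identity follows from monotonicity of the code. Otherwise, the first factor is all ones and the block is a box by Lemma 3.

**(e)** Split $R$ by (d). Job $(a,c)$ asks for the code of $R_{ac}\cap(P_a\times Q_c)$. Its flag indicates that $R_{ac}$ is nonempty, and its bound is

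$$\big\langle(\mathrm{row}(R_{ac})\cap P_a)\times(\mathrm{col}(R_{ac})\cap Q_c)\big\rangle.$$

By Lemma 3, the jobs on one antidiagonal satisfy Lemma 4. So seven calls suffice, and (b) assembles the results. Finally, $RQ=\mathrm{row}(R\cap(U\times Q))$.

**(f)–(i)** Each operation makes four recursive calls, on the diagonal blocks.

- For (f), apply (c) to the other blocks.
- For (g), apply (b) after the calls.
- For (h), apply (d) before the calls.
- For (i), the other blocks are reversed ladders by Lemma 2, so (e) applies to them. To obtain $MQ$, take $P$ to be the whole arc, apply (g), and read the row projection.

In every recursive case, the recursion rule completes the proof. ∎

## Appendix B. Products of Codes

### B.1 Proof of Lemma 6

Write the rungs of $A$ as $P_i\times Q_i$ and those of $B$ as $P'_j\times Q'_j$. Let $H_j$ be the union of the $P_i$ for which $Q_i$ meets $P'_j$. Then $AB=\bigcup_jH_j\times Q'_j$.

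Suppose that $i$ contributes to $H_j$ and $i'$ to $H_{j'}$, with $j<j'$. The order of the rungs gives $i\le i'$, and $i\ne i'$ because $A$ fits $B$. Hence $H_j<H_{j'}$. This proves the first statement.

For the computation, split $A$ and $B$ into blocks. Job $(a,b,c)$ asks for the code of $T_{abc}=A_{ab}B_{bc}$, which is a valid instance of size $m/4$. By Lemma 5(e), we can cheaply compute

$$
\mathrm{row}(T_{abc})=A_{ab}\,\mathrm{row}(B_{bc}),\qquad
\mathrm{col}(T_{abc})=B_{bc}^\top\,\mathrm{col}(A_{ab}).
$$

The flag indicates that these sets are nonempty, and the bound is $\langle\mathrm{row}(T_{abc})\times\mathrm{col}(T_{abc})\rangle$. Condition 1 of Lemma 4 holds by monotonicity of the code.

Group the jobs by $a+b+c\in\{0,\dots,9\}$. For condition 2, suppose that two different jobs $(a,b,c)$ and $(a',b',c')$ in one group have nonempty products. We show that both products are boxes.

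- **Case $b\ne b'$.** Say $b<b'$. Then $a>a'$ or $c>c'$. By Lemma 3, both blocks of $A$ are boxes or both blocks of $B$ are boxes. A product with a box as one factor is a box.
- **Case $b=b'$.** Let $A'$ be the restriction of $A$ to the columns in quarter $b$. It fits $B$, so $A'B$ is a ladder. The two products are different nonempty blocks on one antidiagonal of $A'B$, and Lemma 3 applies.

Thus ten recursive calls do all the jobs. We form $(AB)_{ac}=\bigcup_bT_{abc}$ and assemble the blocks, using Lemma 5(c,b). ∎

### B.2 Proof of Lemma 7

Split $A$ into blocks. Block $(a,a')$ of $AMA^\top$ is the union, over $b$ and $b'$, of the terms

$$T=A_{ab}\,M_{bb'}\,(A_{a'b'})^\top .$$

By Lemma 5(c,f), it suffices to compute $\langle T\rangle^-$ when $a\ne a'$, and $[T]$ when $a=a'$.

**Terms with $(a,b)\ne(a',b')$.** Put $P=\mathrm{col}(A_{ab})$ and $Q=\mathrm{col}(A_{a'b'})$, as subsets of $W$. We may replace $M_{bb'}$ by $M'=M\cap(P\times Q)$.

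Lemma 2 applies to $M'$ or to its transpose. If $b\ne b'$, this is because $P$ and $Q$ lie in different quarters. If $b=b'$, say with $a<a'$, take $p\in P$ and $q\in Q$ in different classes. They are columns of different rungs of $A$, which have rows in quarters $a$ and $a'$ respectively. Hence $p<q$.

So $M'$ is a reversed ladder whose rungs come from distinct classes of $M$. We obtain $\langle M'\rangle^-$ from Lemma 5(e) if $b\ne b'$, and from Lemma 5(i,g) if $b=b'$.

The column set of each rung of $A$ lies in one class, so $A_{ab}$ fits $M'$. Lemma 6 gives the code of the reversed ladder $G=A_{ab}M'$. The column sets of the rungs of $G$ lie in distinct classes of $M$. Therefore $A_{a'b'}$, taken with both orders reversed, fits $G^\top$.

A second use of Lemma 6 shows that $T=(A_{a'b'}G^\top)^\top$ is a reversed ladder, and gives $\langle T\rangle^-$. If $a=a'$, Lemma 5(h) converts this to $[T]$. These terms need no recursive call to Lemma 7.

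**Terms with $(a,b)=(a',b')$.** Each is an instance of the present lemma at size $m/4$, with inputs $\langle A_{ab}\rangle$ and $[M_{bb}]$. Its flag indicates that $A_{ab}$ is nonempty. Its bound is $[\mathrm{row}(A_{ab})\times\mathrm{row}(A_{ab})]$, which is cheap by Lemma 5(a,h). Condition 1 of Lemma 4 holds by monotonicity.

Group the jobs by $a+b$. If two flags in a group equal $1$, then each flagged block lies in one rung, by Lemma 3. Its columns lie in one class of $M$, so $T=\mathrm{row}(A_{ab})\times\mathrm{row}(A_{ab})$. This is condition 2. Hence seven recursive calls suffice. ∎

## Appendix C. Implementing a Zip

We first prove Lemma 9, which depends only on the definition of the two stages.

### C.1 Proof of Lemma 9

A *chain* is a sequence of points in which consecutive points share an initial class or a link. Each zip links only points of its current diagram. So any chain, using the links made so far, breaks into new links and pieces that use earlier links. The pieces between current points are recorded by the current partition. The pieces from a current point to an initial mark are recorded by the current marks. The forward statement follows by induction.

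For the backward statement, the final points in $\Gamma$ are exactly $u'$. Consider a zip with point set $P$ before it and $P'$ after it, and suppose that its backward stage receives $\Gamma\cap P'$. This is a valid input, and the output is contained in $\Gamma\cap P$.

Conversely, take $p\in\Gamma\cap P$ and a chain from $p$ to an initial mark or to $u'$. Follow it until it ends or is about to use a link that was not made in building the diagram on $P'$. We stop at an initial mark or at a point of $\Gamma\cap P'$. In the first case, the last visited point of $P$ is marked before the zip. In either case, the forward statement shows that the backward stage returns $p$. ∎

### C.2 Proof of Proposition 8

We fix $\beta$ and use induction on $m\ge\beta$.

**The case $m=\beta$.** Unpack the codes one column at a time with Lemma 5(e,i), using $O(\beta^{11/4})$ units. Add the links, each of which is the AND of two diagonal entries. Then $O(\log(2\beta))$ Boolean squarings give the matrix of $\approx$. Both stages obtain their sets by matrix–vector products. Repeated use of Lemma 5(b) encodes $\pi'$ with $O(\beta^2)$ units. The total is $O(\beta^3\log(2\beta))$ units, in polylogarithmic depth.

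Now let $m>\beta$. Rotate the diagram so that $U$ precedes $W=I\cup J$. When we apply Lemmas 5–7 to $U$ and $W$, we pad each with absent points and regroup it into one arc of size $64m$. These conversions and their inverses are cheap.

**Step 1: replace $U$ by a mirror copy of $W$.** Let $A=\pi\cap(U\times W)$ and $E=\mathrm{col}(A)$. By Lemma 2, $A$ is a reversed ladder. So the classes that meet both $U$ and $W$ divide $E$ into sets $K_1<K_2<\cdots$.

Place a reversed copy $W^*$ of $W$ before $W$. Define a partition $\pi^*$ of $W^*\cup W$ whose classes are the sets $K_i^*\cup K_i$ and the classes of $\pi$ contained in $W$. Mark $(v\cap W)\cup(v\cap E)^*$.

We check that $\pi^*$ is planar. Suppose that $p<q<p'<q'$ is a crossing.

- If none of the points is in $W^*$, it is a crossing of $\pi$.
- If only $p$ is in $W^*$, replace it by a point of $U$ in the $\pi$-class of $p'$. This gives a crossing of $\pi$.
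- Otherwise the two classes are $K_i^*\cup K_i$ and $K_j^*\cup K_j$ for some $i<j$. They do not cross, since $K_j^*<K_i^*<K_i<K_j$.

The codes of $\pi^*$ are cheap to compute. On $W$ they are given. On $W^*$ they are the codes of $\pi\cap(E\times E)$ with the order reversed, available from Lemma 5(e,i). Between $W^*$ and $W$, the relation is the copy of

$$\bigcup_iK_i\times K_i=A^\top A .$$

Since $A^\top$ fits $A$, Lemma 6 gives its code as a ladder on $W\times W$. Up to a fixed permutation, this is its code as a reversed ladder on $W^*\times W$.

**Step 2: zip by quarters.** Cut the four arcs of the new diagram into 16 arcs of size $m/4$. Recursively zip quarter $3-t$ of $I$ with quarter $t$ of $J$, for $t=0,1,2,3$ in this order. Each pair is consecutive when its turn comes. Together, the four zips make exactly the links between $I$ and $J$.

Let $M$ be the resulting planar partition of $W^*$, and let $w$ be its marks. We identify $W^*$ with $W$ as a set.

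All links lie in $W$, and $\pi$ is transitive. Hence two points of $W$ are equivalent under $\approx$ exactly when they are joined using the links and the restriction of $\pi$ to $W$. The same holds for $\pi^*$, which has the same restriction to $W$. By Lemma 9, $M$ is therefore the restriction of $\approx$ to $E$. Since $v$ is a union of classes of $\pi$, the set $w$ consists of the points of $E$ equivalent to a point of $v$.

**Step 3: return to $U$.** A point of $U$ can reach a link only through the part of its class in $E$. Therefore

$$
\pi'=\big(\pi\cap(U\times U)\big)\cup AMA^\top,\qquad v'=(v\cap U)\cup Aw .
$$

As a relation on $U\times W^*$, $A$ is a ladder, and each $K_i^*$ lies in one class of $M$. Lemma 7 and Lemma 5(e,f) complete the forward stage.

**The backward stage.** Given $u'$, compute $A^\top u'$. Since $u'$ is a union of classes of $\pi'$, this is the set of points of $E$ equivalent to a point of $u'$. It is a union of classes of $M$, and it contains $w$ because $u'\supseteq v'$.

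Run the four smaller backward stages from this set, in reverse order. By Lemma 9, their output within $W$ is the set of points equivalent to a point of $v\cup u'$. We return this set together with $u'$.

**Cost.** Each call makes four recursive calls and a bounded number of cheap operations. The recursion has $m/\beta$ leaves, so the number of units is

$$
O\Big(\sum_{j\ge0}4^j(m/4^j)^{7/4}+\frac m\beta\,\beta^3\log(2\beta)\Big)
=O\big(m^{7/4}+m\beta^2\log(2\beta)\big).
$$

There are $O(m/\beta)$ calls in all, and each adds polylogarithmic depth to each stage. ∎
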